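\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\detlb}{detlb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Lower Bounds for Online Private Selection\\ via Gaussian Mechanism with Budget}
\author{Claude}
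\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeman and Manurangsi~\cite{LM26} showed that adaptive Gaussian queries with total budget $\rho$ can select among $k$ candidates with error $\tilde O(\log k/\sqrt\rho)$. We show that this does not extend to candidates that arrive online, which is the setting of the sparse vector technique. There, for $\rho\le1$ and large $k$, the optimal error in their model is $\Theta(\sqrt{k/\rho})$.

Our lower bounds hold for adaptive compositions of arbitrary non-interactive mechanisms that are R\'enyi private of order two, even with a separate budget for each record. In this larger model we prove two sharper results. First, for \emph{every} workload $W$ of linear queries, detecting the first query above its online threshold requires error $\Omega(\detlb(W)/\sqrt\rho)$, provided that $\rho\le c/\log^6k$ and the dataset size is unrestricted. This is within a factor $O(\log^{3/2}k)$ of the error of answering all of $W$. Second, for counting queries over a universe of size $d\ge C\log k/\rho$, with $\rho\le1$ and $k$ large, the optimal error is $\Theta(\sqrt{d\log(1+k/d)/\rho})$. Finally, we show that Gaussian queries do achieve error $O(\log k/\sqrt\rho)$ online if the budget is enforced separately for each pair of neighboring datasets.
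\end{abstract}

\section{Introduction}

Many differentially private (DP) algorithms are assembled from three tools: noise addition~\cite{DMNS06}, the Exponential Mechanism~\cite{MT07}, and the sparse vector technique~\cite{DNRRV09}. Steinke~\cite{Ste25} asked whether the second can be built from the first. In his \emph{Gaussian mechanism with budget} model, as formulated in~\cite{LM26}, an algorithm adaptively picks sensitivity-1 queries $q_i$ and budgets $\rho_i$ with $\sum_i\rho_i\le\rho$, and it observes $q_i(X)+\calN(0,\frac1{2\rho_i})$. Any such algorithm satisfies $\rho$-zero-concentrated DP (zCDP)~\cite{BS16}. For the Selection problem, which asks for an approximate minimizer among $k$ sensitivity-1 losses, Steinke obtained expected error $O(\log^{3/2}k/\sqrt\rho)$. Leeman and Manurangsi~\cite{LM26} lowered this to $O(\log k\,(\log\log k)^{11}/\sqrt\rho)$, so the Exponential Mechanism can be replaced by Gaussian queries at almost no loss.

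One may hope that the third tool can be replaced as well, since the problem it solves is an online form of Selection.

\begin{definition}[Online Selection]
Candidates $t=1,\dots,k$ arrive in order, each with a sensitivity-1 loss function $\ell_t$. The algorithm must reject or accept each candidate before seeing the next one, and an acceptance ends the run. A run on dataset $X$ is \emph{$\nu$-accurate} if it rejects no candidate with $\ell_t(X)\le-\nu$ and accepts no candidate with $\ell_t(X)\ge\nu$. The algorithm has \emph{error $\nu$} if, for every $X$ and every fixed sequence of losses, its run is $\nu$-accurate with probability at least $0.9$.
\end{definition}

The sparse vector technique (AboveThreshold) solves this problem under $\rho$-zCDP with error $O(\log k/\sqrt\rho)$; see~\cite{DR14}. If all losses are announced at the start, Gaussian queries do nearly as well. Indeed, give the outcome ``accept $t$'' the loss $\max\{\ell_t,-\ell_1,\dots,-\ell_{t-1}\}$ and the outcome ``reject all'' the loss $\max_t(-\ell_t)$. Some outcome has loss at most zero, so the algorithm of~\cite{LM26} gives error $\tilde O(\log k/\sqrt\rho)$. The question is whether this survives online arrival. Asi et al.~\cite[Section 5]{AFNNTZ26} raise a closely related question: whether a selection primitive suffices to implement the sparse vector technique.

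We address both questions in one model. Datasets are histograms $X\in\Z_{\ge0}^d$ over a universe $[d]$, and two datasets are neighbors if they differ by a unit vector $e_z$. We write $D_2(P\|P')=\ln\int P^2/P'$ for the R\'enyi divergence of order two.

\begin{definition}[Composition with Budget]\label{def:model}
In the \emph{composition with budget} model, the algorithm accesses $X$ only through a bounded number of adaptively chosen \emph{calls}. In the $i$-th call it specifies a randomized map $M_i$ and costs $\rho_i(z)\ge0$, for $z\in[d]$, such that
\[
D_2\big(M_i(X')\,\|\,M_i(X'')\big)\le2\rho_i(z)\qquad\text{whenever }X'-X''=\pm e_z.
\]
It receives a fresh sample of $M_i(X)$. Every possible run must satisfy $\sum_i\rho_i(z)\le\rho$ for all $z$.
\end{definition}

A Gaussian query with budget $\rho_i$ is a call with $\rho_i(z)=\rho_i$, and so is any other non-interactive $\rho_i$-zCDP mechanism. Thus the algorithm may use the Exponential Mechanism itself, or run AboveThreshold on any list of queries that it can already write down. Because costs are kept per record, the model also covers parallel composition over parts of the universe and the individual R\'enyi filters of Feldman and Zrnic~\cite{FZ21}.

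The closest earlier lower bound we know is due to Dwork, Naor and Vadhan~\cite{DNV12}: a mechanism that keeps no state between queries can answer only $\tilde O(n^2)$ counting queries on $n$ records. It does not apply here, since our algorithms remember all past answers and only have to find one candidate. Asi et al.~\cite{AFNNTZ26} prove an $\Omega(\sqrt{k/\rho})$ bound for offline Selection from Gaussian queries that are sums over records; by~\cite{Ste25,LM26}, that bound fails for general low-sensitivity queries. Determinant and factorization lower bounds are known for releasing \emph{all} answers to a linear workload~\cite{MN12,NTZ13,ENU20}. Those hold for every private mechanism, so they cannot separate composition from the sparse vector technique.

\subsection{Our Contribution}

We answer both questions negatively for online arrival. Our first result concerns \emph{linear} losses $\ell_t(X)=b_t-\ip{w_t}{X}$. The matrix $W\in[-1,1]^{k\times d}$ with rows $w_t$ is known in advance, and only the thresholds $b_t\in\R$ arrive online. Let $\detlb(W)$ be the maximum of $|\det B|^{1/m}$ over all $m$ and all $m\times m$ submatrices $B$ of $W$~\cite{LSV86}.

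\begin{theorem}[Informal; see Theorem~\ref{thm:det} and Corollary~\ref{cor:det}]
Let $\rho\le c/\log^6k$. For every $W$, Online Selection on datasets of unrestricted size requires error $\Omega(\detlb(W)/\sqrt\rho)$ in the composition with budget model. Consequently, estimating all $k$ losses in advance with the matrix mechanism is optimal up to a factor $O(\log^{3/2}k)$.
\end{theorem}

The purpose of the sparse vector technique is to find one large answer far more accurately than all answers can be estimated. In the stated range, there is no workload on which composition gains more than logarithmic factors in this way. For a Hadamard matrix, for example, the lower bound is $\Omega(\sqrt{k/\rho})$.

The proof uses the fact that an algorithm in this model can be \emph{forked}. At each step we copy its state and try a different threshold on the copy. Costs are declared before a call is made, so we can stop any copy that overspends, and all copies together cost a constant times the original budget. The copies force the Fisher information about the dataset to have a large determinant, while the budget bounds its trace.

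Our second result covers constant $\rho$ and small datasets, and it is tight up to a constant. It concerns \emph{counting} losses, where $w_t\in\{0,1\}^d$ also arrives online.

\begin{theorem}[Informal; see Theorem~\ref{thm:count} and Corollary~\ref{cor:count}]
Let $\rho\le1$, let $k$ be large, and let $d\ge C\log k/\rho$. The optimal error for counting losses in the composition with budget model is $\Theta(\sqrt{d\log(1+k/d)/\rho})$. In the Gaussian mechanism with budget model, with no restriction on $d$, the optimal error for Online Selection is $\Theta(\sqrt{k/\rho})$.
\end{theorem}

The hard datasets have size proportional to the error. Hence, for constant $\rho\le1$ and $d\ge C\log k$, composition needs $\Omega(\sqrt{d\log(1+k/d)})$ records to answer $k$ online counting queries to within a small constant fraction of the dataset size. Private multiplicative weights~\cite{HR10} needs only $\mathrm{polylog}(k,d)$ records.

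Our last result shows that the obstacle lies in how the budget is counted.

\begin{theorem}[Informal; see Theorem~\ref{thm:cascade}]
Replace the constraint $\sum_i\rho_i\le\rho$ by the weaker constraint that $\sum_i\rho_i\,(q_i(X)-q_i(X'))^2\le\rho$ for all neighbors $X,X'$. Then Gaussian queries solve Online Selection with error $O(\log k/\sqrt\rho)$.
\end{theorem}

Gaussian versions of AboveThreshold such as~\cite{ZW20} keep their noisy values hidden. Our algorithm is $\rho$-zCDP even if all of its coins and all of its noisy answers are published.

\subsection{Discussion and Open Questions}

The condition $\rho\le c/\log^6k$ in the first result comes from rounding real vectors to histograms. We do not know whether the bound holds for every workload at constant $\rho$, or how to close the remaining $O(\log^{3/2}k)$ gap.

The upper bounds that depend on $W$ or $d$ use one vector-valued Gaussian call. We therefore claim them only in the model of Definition~\ref{def:model}. All of our lower bounds apply to both models.

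Finally, Definition~\ref{def:model} does not cover calls that satisfy only approximate DP. Nor does it cover analyses that charge only for certain outputs, such as the target-charging technique of Cohen and Lyu~\cite{CL23}, which does recover sparse vector guarantees. It would be interesting to characterize the accounting rules under which Online Selection has polylogarithmic error.

\section{Preliminaries}

We assume $k\ge2$, and $c,C$ denote positive absolute constants. We often use that $Z\sim\calN(0,\frac1{2\rho})$ satisfies $\Pr[Z\ge x]\le e^{-\rho x^2}$ for $x\ge0$. The Hellinger distance $h$ is the metric given by $h^2(P,P')=1-\int\sqrt{PP'}$. Its square is jointly convex, $\TV\le\sqrt2\,h$, and $2h^2\le\KL\le D_2$. We write $\chi^2=e^{D_2}-1$.

\subsection{Transcripts and Capped Steps}

We treat the coins of an algorithm as calls of cost zero. Its state is then determined by the losses it has seen and by its \emph{transcript}, the list of answers to its calls.

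\emph{Step $t$} consists of the calls made after the decision on candidate $t-1$ (or from the start, if $t=1$) and before the decision on candidate $t$. Its \emph{spend} is the sum of $\frac1d\sum_z\rho_i(z)$ over these calls, and is zero if the step is not reached. The spends of a run add up to at most $\rho$. The \emph{$\kappa$-capped} version of a step aborts just before any call that would take its spend above $\kappa$.

\begin{lemma}\label{lem:comp}
Consider any procedure that makes a bounded number of calls, not necessarily within a budget. Let $Y(X)$ be its transcript on $X$, let $r(z)=\sum_i\rho_i(z)$, and let $\E_X$ denote expectation over its run on $X$.
\begin{enumerate}
\item[(a)] If $r(z)\le\rho$ always, then $D_2(Y(X)\,\|\,Y(X\pm e_z))\le2\rho$.
\item[(b)] $h^2(Y(X),Y(X\pm e_z))\le\E_X[r(z)]$.
\item[(c)] If $X\in\{0,1\}^d$, then $\TV(Y(X),Y(0))\le3\big(\E_0\sum_zX_z\sqrt{r(z)}\big)^{1/2}$.
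\end{enumerate}
\end{lemma}

\begin{proof}
Feldman and Zrnic~\cite[Theorem 3.1 and Remark 3.2]{FZ21} show the following for any pair of datasets and any R\'enyi order. If the divergences of the individual calls, each maximized over the two directions, always sum to at most a given value, then that value bounds the divergence of the transcripts. This gives (a). Part (b) follows from the chain rule for $\KL$ and $2h^2\le\KL\le D_2$.

For (c), let $h_i=h(M_i(X),M_i(0))$. The triangle inequality gives $h_i\le\sum_zX_z\sqrt{\rho_i(z)}$. By Minkowski's inequality, $(\sum_ih_i^2)^{1/2}\le\zeta:=\sum_zX_z\sqrt{r(z)}$.

A procedure with $\sum_ih_i^2\le s$ on every run has $h^2(Y(X),Y(0))\le s$. This follows by induction on the number of calls: conditioning on the first answer gives $1-h^2\ge(1-h_1^2)(1-s+h_1^2)\ge1-s$.

Now fix $x>0$ and stop the given procedure before any call that would make $\sum_ih_i^2>x^2$. The stopped runs on $X$ and on $0$ can be coupled to agree with probability at least $1-\sqrt2x$. The run on $0$ is stopped with probability at most $\E_0[\zeta]/x$. Thus $\TV(Y(X),Y(0))\le\sqrt2x+\E_0[\zeta]/x$, and optimizing over $x$ proves (c).
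\end{proof}

\subsection{Factorizations and Discrete Gaussians}

Let $\gamma_2(W)$ be the least $\gamma$ such that $W=UV$, where the rows of $U$ have Euclidean norm at most $\gamma$ and the columns of $V$ have Euclidean norm at most one.

\begin{lemma}[{\cite[Theorem 3.1]{MNT20}}]\label{lem:mnt}
Every matrix $W$ with at most $k$ rows has $\gamma_2(W)\le O(\log k)\cdot\detlb(W)$.
\end{lemma}

For a positive definite $Q\in\R^{m\times m}$ and $\theta\in\R^m$, the discrete Gaussian $\mu_\theta$ on $\Z^m$ is
\[
\mu_\theta(X)=\frac1{N(\theta)}\exp\Big(-\tfrac12(X-\theta)^\top Q(X-\theta)\Big),
\]
where $N(\theta)$ is the normalizing constant. The next lemma is the smoothing bound of Micciancio and Regev~\cite[Lemma 3.3]{MR07}, combined with Poisson summation, for the lattice $(Q/2\pi)^{1/2}\Z^m$ and $\epsilon=1/2$.

\begin{lemma}[\cite{MR07}]\label{lem:smooth}
If $Q_{zz}\le1/\ln(6m)$ for all $z$, then $N(\theta')\le3N(\theta)$ for all $\theta,\theta'\in\R^m$.
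\end{lemma}

\section{A Lower Bound for Every Linear Workload}

\begin{theorem}[Main Theorem]\label{thm:det}
There is a constant $c>0$ such that the following holds for every $W\in[-1,1]^{k\times d}$ and $0<\rho\le c/\ln^6k$. Suppose that an algorithm in the composition with budget model has error $\nu$ on all datasets and all sequences $\ell_t(X)=b_t-\ip{w_t}{X}$ with $b\in\R^k$. Then
\[
\nu\ge\frac{\detlb(W)}{80\sqrt\rho}.
\]
\end{theorem}

\begin{corollary}\label{cor:det}
Under the same assumptions, the optimal error for $W$ is at least $\Omega\big(\gamma_2(W)/(\sqrt\rho\log k)\big)$ and at most $O\big(\gamma_2(W)\sqrt{\log k/\rho}\big)$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:det} and Lemma~\ref{lem:mnt}. The upper bound is the matrix mechanism~\cite{LMHMR15}. Take an optimal factorization $W=UV$, make the single call $VX+\calN(0,\frac1{2\rho}I)$, and multiply the answer by $U$. With probability at least $0.9$, this estimates all losses with error less than $\gamma_2(W)\sqrt{\ln(20k)/\rho}$. Accept the first candidate whose estimate is negative.
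\end{proof}

Before the proof, we explain where the determinant comes from. Suppose that $W$ is square, and let each threshold lie slightly more than $\nu$ above the true answer. Move the dataset in any direction $u$ that is orthogonal to $w_1,\dots,w_{t-1}$ and has $\ip{w_t}u$ slightly more than $2\nu$. The first $t-1$ losses do not change, but the required decision on candidate $t$ flips. So there must be constant Fisher information in direction $u$, and this triangular family of constraints bounds a determinant from below.

For a general private mechanism, the constraints for different $t$ concern different runs and cannot be combined. Forking places all of them in a single experiment.

\subsection{Rounding to a Dataset}

Let $\Delta=\detlb(W)$, which we may assume is positive, and let $B$ be an $m\times m$ submatrix with $|\det B|=\Delta^m$. By Lemma~\ref{lem:mnt}, $\gamma:=\gamma_2(B)\le O(\log k)\cdot\Delta$. Fix an optimal factorization $B=UV$ and set
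\[
Q=\sqrt\rho\,V^\top V,\qquad\eta=\frac{\Delta}{80\sqrt\rho},\qquad a=\nu+\eta.
\]
Since $B$ is invertible, $Q$ is positive definite. Also, $Q_{zz}\le\sqrt\rho$. From now on, $w_1,\dots,w_m$ denote the rows of $B$.

\begin{lemma}\label{lem:round}
If $c$ is small enough, then $\Pr_{X\sim\mu_\theta}[\|B(X-\theta)\|_\infty>\eta]\le0.01$ for every $\theta\in\R^m$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth} applies for small $c$, because $m\le k$. Completing the square, for all $v\in\R^m$,
\[
\E\,e^{\ip v{X-\theta}}=e^{v^\top Q^{-1}v/2}\cdot\frac{N(\theta+Q^{-1}v)}{N(\theta)}\le3e^{v^\top Q^{-1}v/2}.
\]
The matrix $V(V^\top V)^{-1}V^\top$ is an orthogonal projection, so $w_t^\top Q^{-1}w_t\le\gamma^2/\sqrt\rho$. By the Chernoff and union bounds, the probability in question is at most $6m\exp(-\eta^2\sqrt\rho/(2\gamma^2))$. Finally, $\eta^2\sqrt\rho/\gamma^2=\Omega\big(1/(\sqrt\rho\ln^2k)\big)=\Omega(\ln k/\sqrt c)$.
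\end{proof}

Let $L$ be a large integer, which will tend to infinity while $B,Q,a$ stay fixed. We restrict the universe to the $m$ columns of $B$ and consider datasets in $\{0,\dots,3L\}^m$. The given algorithm yields an algorithm $\calA$ for $B$ with error $\nu$ on these datasets. Namely, $\calA$ supplies each omitted row itself, with threshold $3Lm+\nu$. Accepting such a row is already inaccurate, so $\calA$ may simply accept its current candidate if that happens.

We run $\calA$ on an arbitrary $X\in\Z^m$ by clipping each coordinate to $[0,3L]$. Vectors that differ by $e_z$ are equal or still differ by $e_z$ after clipping, so Lemma~\ref{lem:comp}(b) continues to hold.

\subsection{The Forked Experiment}

Let $\Theta=[L,2L]^m$. Draw $\theta$ uniformly from $\Theta$, draw $X\sim\mu_\theta$, and run $\calA$ on $X$ with thresholds $B\theta+a\mathbf1$. Define $\kappa_t$ to be ten times the expected spend of step $t$ in this run. Then $\sum_t\kappa_t\le10\rho$, and the spend of step $t$ exceeds $\kappa_t$ with probability at most $0.1$.

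For $\theta\in\R^m$ and $s\in[-a,a]$, \emph{experiment $(\theta,s)$} is the following.
\begin{enumerate}
\item Draw $X\sim\mu_\theta$. Let $b=B\theta+a\mathbf1$ and $b'=B\theta+s\mathbf1$.
\item Run $\calA$ on $X$ with thresholds $b$. We call this the \emph{main run}.
\item For each step $t$ that the main run reaches, copy the state at the start of that step. On the copy, execute the $\kappa_t$-capped step $t$ with threshold $b'_t$, using fresh calls to $X$.
\end{enumerate}
Let $Y$ be the combined transcript, and let $\calR_t$ be the event that copy $t$ is executed and ends in a rejection. Because of the caps, the total costs of the experiment always satisfy
\begin{equation}\label{eq:total}
\sum_{z=1}^mr(z)\le m\rho+m\sum_t\kappa_t\le11m\rho.
\end{equation}
Define
\[
\xi=\E[Q(X-\theta)\mid Y],\qquad J(\theta,s)=\E[\xi\xi^\top].
\]
Up to centering, $J(\theta,s)$ is the Fisher information of $Y$ about $\theta$ with the thresholds held fixed. The next two lemmas bound it from above and from below.

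\begin{lemma}\label{lem:trace}
For all $\theta$ and $s$, we have $\tr J(\theta,s)\le400m\rho$.
\end{lemma}

\begin{proof}
Fix $z$ and hold $b,b'$ fixed. Let $P$ and $P_\pm$ be the laws of $Y$ when $X\sim\mu_\theta$ and $X\sim\mu_{\theta\pm e_z}$, respectively. The distribution $\mu_{\theta\pm e_z}$ is the translate of $\mu_\theta$ by $\pm e_z$. Joint convexity and Lemma~\ref{lem:comp}(b) therefore give
\[
h^2(P,P_\pm)\le\E[r(z)],
\]
where expectations in this proof refer to experiment $(\theta,s)$.

Since $N(\theta\pm e_z)=N(\theta)$, Jensen's inequality shows that the likelihood ratios satisfy
\[
R_\pm:=\frac{dP_\pm}{dP}(Y)=\E\big[e^{\pm(Q(X-\theta))_z-Q_{zz}/2}\mid Y\big]\ge e^{\pm\xi_z-Q_{zz}/2}.
\]
Using $\ln x\le2(\sqrt x-1)$ and $Q_{zz}\le\sqrt\rho$, we get $|\xi_z|\le\sqrt\rho/2+2\max_\pm|\sqrt{R_\pm}-1|$. As $\E(\sqrt{R_\pm}-1)^2=2h^2(P,P_\pm)$, it follows that
\[
\E[\xi_z^2]\le\frac\rho2+16\big(h^2(P,P_+)+h^2(P,P_-)\big)\le\frac\rho2+32\,\E[r(z)].
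\]
Sum over $z$ and apply \eqref{eq:total}.
\end{proof}

\begin{lemma}\label{lem:dir}
Fix $t\in[m]$ and $u\in\R^m$ with $\ip{w_j}u=0$ for $j<t$ and $\ip{w_t}u=2a$. For all sufficiently large $L$,
\[
\E_{\theta\sim\Theta}\int_0^1u^\top J\big(\theta+\lambda u,(1-2\lambda)a\big)\,u\;d\lambda\ge1.
\]
\end{lemma}

\begin{proof}
Let $f_\theta(\lambda)$ be the probability of $\calR_t$ in experiment $(\theta+\lambda u,(1-2\lambda)a)$.

\paragraph{The Derivative.}
Given $X$, the probability of $\calR_t$ depends only on the thresholds $b_1,\dots,b_{t-1}$ and $b'_t$. By the choice of $u$, these equal $\ip{w_j}\theta+a$ for $j=1,\dots,t$, whatever $\lambda$ is. Hence $f_\theta(\lambda)=\sum_X\mu_{\theta+\lambda u}(X)\phi(X)$ for a function $\phi:\Z^m\to[0,1]$ that does not depend on $\lambda$. Differentiating, as in the Cram\'er--Rao bound, gives
\[
f'_\theta(\lambda)=\Cov\big(\phi(X),\ip u{QX}\big)=\Cov\big(\mathbf1_{\calR_t},\ip u\xi\big),
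\]
since $\calR_t$ is determined by $Y$. An indicator has variance at most $1/4$, so
\begin{equation}\label{eq:cr}
4f'_\theta(\lambda)^2\le u^\top J\big(\theta+\lambda u,(1-2\lambda)a\big)\,u.
\end{equation}

\paragraph{The Endpoints.}
Let $\theta\in\Theta$ and $\lambda\in\{0,1\}$. By Lemma~\ref{lem:round}, $\|B(X-\theta-\lambda u)\|_\infty\le\eta$ with probability at least $0.99$. Since $B$ is invertible, this also implies $X\in[0,3L]^m$ once $L$ is large. Call such an $X$ typical.

For $\lambda=0$ and typical $X$, all losses are at least $a-\eta=\nu$. So the main run rejects every candidate with overall probability at least $0.89$. Here $b'_t=b_t$, so $f_\theta(0)$ equals the probability that the main run rejects candidates $1,\dots,t$ and spends at most $\kappa_t$ in step $t$. By the choice of $\kappa_t$, we have $\E_\theta f_\theta(0)\ge0.79$.

For $\lambda=1$ and typical $X$, the candidate shown to copy $t$ has loss at most $-a+\eta=-\nu$. The first $t-1$ steps of the main run, followed by copy $t$ without its cap, form the start of an ordinary run of $\calA$. Rejecting that candidate is inaccurate, so $f_\theta(1)\le0.11$.

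Thus $\E_\theta\int_0^1|f'_\theta(\lambda)|\,d\lambda\ge1/2$. The lemma follows from \eqref{eq:cr} and Jensen's inequality.
\end{proof}

\subsection{From Trace to Determinant: Proof of Theorem~\ref{thm:det}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $J_L=\E_{\theta\sim\Theta}\int_0^1J(\theta,(1-2\lambda)a)\,d\lambda$. These matrices are positive semidefinite with trace at most $400m\rho$. Along some subsequence $L\to\infty$ they converge to a matrix $\bar J$ with the same two properties.

Fix $t$ and $u$ as in Lemma~\ref{lem:dir}. The uniform distributions on $\Theta$ and $\Theta+\lambda u$ are within total variation distance $\|u\|_1/L$, and $0\le u^\top J(\cdot,\cdot)u\le400m\rho\|u\|_2^2$. Hence $u^\top J_Lu\ge1-o(1)$, and so $u^\top\bar Ju\ge1$.

Let $G=B^{-\top}\bar JB^{-1}$. Substituting $v=Bu$ and rescaling, we obtain
\[
v^\top Gv\ge\frac{v_t^2}{4a^2}\qquad\text{whenever }v_1=\dots=v_{t-1}=0.
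\]
In particular, $G$ is positive definite. Let $G_t$ be its principal submatrix on the indices $t,\dots,m$, with $\det G_{m+1}=1$. By the Schur complement formula,
\[
\frac{\det G_t}{\det G_{t+1}}=\min\{v^\top Gv:\ v_1=\dots=v_{t-1}=0,\ v_t=1\}\ge\frac1{4a^2}.
\]
Multiplying over $t$ and applying the AM--GM inequality to the eigenvalues of $\bar J$ gives
\[
\Big(\frac1{4a^2}\Big)^m\le\det G=\frac{\det\bar J}{\Delta^{2m}}\le\Big(\frac{400\rho}{\Delta^2}\Big)^m.
\]
Therefore $a\ge\Delta/(40\sqrt\rho)$, and $\nu=a-\eta\ge\Delta/(80\sqrt\rho)$.
\end{proof}

\section{A Tight Bound for Counting Losses}

\begin{theorem}\label{thm:count}
There are constants $c,C>0$ such that the following holds. Let $0<\rho\le1$, $k\ge C$ and
\[
C\ln k\le n\le\min\Big\{\frac d2,\ c\sqrt{\frac{d\ln(1+k/d)}\rho}\Big\}.
\]
Then no algorithm in the composition with budget model has error $n/8$ for counting losses, even if accuracy is required only on datasets with at most $2n$ records.
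\end{theorem}

The matching algorithms use standard ideas and are given in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $\rho>0$. Online Selection can be solved
\begin{enumerate}
\item[(a)] with error $O(\sqrt{k/\rho})$ in the Gaussian mechanism with budget model, and
\item[(b)] for counting losses, with error $O(\sqrt{d\ln(1+k/d)/\rho})$ in the composition with budget model.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:count}
There is a constant $C'$ such that, for all $0<\rho\le1$, all sufficiently large $k$ and all $d\ge C'\ln k/\rho$, bound (b) is optimal up to a constant factor. If also $d\ge k$, then so is bound (a).
\end{corollary}

\begin{proof}
Take $n=c\sqrt{d\ln(1+k/d)/\rho}$. Then $n\le c\sqrt{d\ln k/\rho}\le cd/\sqrt{C'}$. Since $d\ln(1+k/d)$ increases with $d$, we also have $n\ge c\sqrt{C'/2}\,\ln k$ for large $k$. So Theorem~\ref{thm:count} applies when $C'$ is large. For $d\ge k$, use $d\ln(1+k/d)\ge k\ln2$.
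\end{proof}

The hard instance is a stream of random sets, one of which is made to contain the whole dataset. That candidate beats all others by a large gap, which is the easy case offline~\cite{LM26}. Online, a step that spends much less than $1/n^2$ cannot tell the dataset from the empty one, and only $O(\rho n^2)$ steps can spend more. The algorithm must therefore recognize the special set from its past transcript, with a false alarm rate of about $\rho n^2/k$. This takes about $\ln(k/(\rho n^2))$ nats of information about the set, while the transcript holds only $O(\rho n^2/d)$.

\subsection{Proof of Theorem~\ref{thm:count}}

Suppose that such an algorithm exists. Let $c=10^{-6}$, $c_1=10^{-9}$, $\kappa=c_1/n^2$ and $p=n/d\le1/2$. We identify subsets of $[d]$ with their indicator vectors.

\paragraph{The Instance.}
Let $S,S_1,\dots,S_k$ be independent uniformly random subsets of $[d]$. Form $X$ by keeping each element of $S$ independently with probability $2p$. For $T\subseteq[d]$, let $\ell_T(X)=3n/4-\ip TX$. By Chernoff bounds, except with probability $(k+2)e^{-n/128}\le0.01$, we have $7n/8\le|X|\le2n$ and $|X\cap S_t|\le5n/8$ for all $t$. In that case $\ell_S(X)\le-n/8$ and $\ell_{S_t}(X)\ge n/8$ for all $t$.

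Run the algorithm on $\ell_{S_1},\dots,\ell_{S_k}$. At most $1+\rho/\kappa$ steps accept or spend more than $\kappa$. Fix a step $t$ that does so with probability at most $\beta:=(1+\rho/\kappa)/k$. Let $H$ consist of $S_1,\dots,S_{t-1}$ and the transcript before step $t$.

Let $\alpha(H,T,X')$ be the probability that the $\kappa$-capped step $t$ accepts or aborts, when it starts from $H$, is shown $\ell_T$, and makes its calls to $X'$. Set $\alpha=0$ if the run has already ended. Then
\begin{equation}\label{eq:alarm}
\E\,\alpha(H,S_t,X)\le\beta,\qquad\E\,\alpha(H,S,X)\ge0.89.
\end{equation}
The first inequality is the choice of $t$. The second holds because, when $S_t$ is replaced by $S$, the algorithm reaches and accepts candidate $t$ with probability at least $0.89$.

\paragraph{What the Past Reveals.}
Define vectors $\pi,\pi'$ by $\pi_z=\Pr[X_z=1\mid H,S]$ and $\pi'_z=\Pr[X_z=1\mid H]$. The next lemma is a form of privacy amplification by subsampling.

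\begin{lemma}\label{lem:past}
$I(S;H)\le13\rho n^2/d$, and $\E\|\pi'\|_2^2\le\E\|\pi\|_2^2\le15n^2/d$.
\end{lemma}

\begin{proof}
Fix $z$, and condition on the other coordinates $X_{-z}$ of $X$. Let $P_0,P_1$ be the laws of $H$ when $X_z=0$ and $X_z=1$. Lemma~\ref{lem:comp}(a), averaged over $S_1,\dots,S_{t-1}$, gives $\int P_1^2/P_0\le e^{2\rho}$. Let $\sigma_z$ indicate whether $z\in S$. Given $S$ and $X_{-z}$, the law of $H$ is $P_0$ if $\sigma_z=0$, and is $P=(1-2p)P_0+2pP_1$ if $\sigma_z=1$. Hence
\[
I(\sigma_z;H\mid X_{-z})\le\tfrac12\E\KL(P\|P_0)\le\tfrac12\E\chi^2(P\|P_0)\le2p^2(e^{2\rho}-1)\le13\rho p^2.
\]
The bit $\sigma_z$ is independent of $(\sigma_{<z},X_{-z})$, and $\sigma_{<z}$ is independent of $(\sigma_z,H)$ given $X_{-z}$. Therefore
\[
I(S;H)=\sum_zI(\sigma_z;H\mid\sigma_{<z})\le\sum_zI(\sigma_z;H\mid X_{-z})\le13\rho p^2d.
\]

Next, $\Pr[X_z=1\mid H,S,X_{-z}]=2p\,\sigma_z\frac{dP_1}{dP}(H)$. By convexity, $\int P_1^2/P\le(1-2p)e^{2\rho}+2p\le e^2$. So this posterior probability has second moment at most $2e^2p^2\le15p^2$. Jensen's inequality gives $\E[(\pi'_z)^2]\le\E[\pi_z^2]\le15p^2$, and we sum over $z$.
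\end{proof}

\paragraph{Replacing the Dataset by the Empty One.}
The costs of a $\kappa$-capped step satisfy $\sum_zr(z)\le d\kappa$. Fix $H$ and $T$, and let $X'$ be any random subset of $[d]$ with mean vector $v$. Lemma~\ref{lem:comp}(c), Jensen's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:empty}
\E_{X'}\big|\alpha(H,T,X')-\alpha(H,T,0)\big|\le3\big(\|v\|_2^2\,d\kappa\big)^{1/4}.
\end{equation}
If $\|v\|_2^2\le150n^2/d$, the right-hand side is at most $3(150c_1)^{1/4}<0.1$. Noting that $\pi'$ is a function of $H$, define
\[
\calE=\big\{(H,T):\ \|\pi'\|_2^2\le150n^2/d\ \text{ and }\ \alpha(H,T,0)\ge1/2\big\}.
\]

First apply \eqref{eq:empty} to the law of $X$ given $(H,S)$. Together with Lemma~\ref{lem:past}, Jensen's inequality and \eqref{eq:alarm}, this gives $\E\,\alpha(H,S,0)\ge0.79$. Thus $\alpha(H,S,0)\ge1/2$ with probability at least $0.58$. The condition on $\pi'$ fails with probability at most $0.1$ by Markov's inequality, so $\Pr[(H,S)\in\calE]\ge0.4$.

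On the other hand, the law of $X$ given $(H,S_t)$ has mean vector $\pi'$. By \eqref{eq:empty}, $\E[\alpha(H,S_t,X)\mid H,S_t]\ge0.4$ whenever $(H,S_t)\in\calE$. So \eqref{eq:alarm} gives $\Pr[(H,S_t)\in\calE]\le\beta/0.4$.

\paragraph{The Contradiction.}
The law of $(H,S_t)$ is the product of the marginals of $(H,S)$. Data processing for the event $\calE$ therefore yields
\[
I(S;H)\ge0.4\ln(0.4/\beta)-\ln2.
\]
Let $y=k/d$ and $A=c^2d\ln(1+y)$, so that $\rho n^2\le A$. For large $C$ we have $A\ge c^2\min\{k,d\}\ln2\ge c_1$, and hence $\beta\le2A/(c_1k)$. Using $\ln(1+y)\le y/\sqrt{1+y}$, we get
\[
\frac{0.4}\beta\ge\frac{c_1}{5c^2}\cdot\frac y{\ln(1+y)}\ge200\sqrt{1+y}.
\]
Thus $I(S;H)\ge0.2\ln(1+y)$. But Lemma~\ref{lem:past} gives $I(S;H)\le13c^2\ln(1+y)$, a contradiction. \qed

\section{Logarithmic Error with Pairwise Budgets}

In the Gaussian mechanism with budget model, each query is charged for its own worst pair of neighbors. We now sum the charges first and take the worst pair afterwards. This section applies to any neighboring relation.

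\begin{theorem}\label{thm:cascade}
For every $\rho>0$, Algorithm~\ref{alg:cascade} solves Online Selection with error $1000\ln(100k)/\sqrt\rho$. On every run, its queries $q_i$ and budgets $\rho_i$ satisfy
\begin{equation}\label{eq:pair}
\sum_i\rho_i\big(q_i(X)-q_i(X')\big)^2\le\rho\qquad\text{for all neighbors }X,X'.
\end{equation}
In particular, its whole transcript, including its coins, is $\rho$-zCDP.
\end{theorem}

Each candidate must pass $K=O(\log\log k)$ levels. The query at a level measures the margin by which the candidate is the \emph{first} one at that level to cross a threshold. On any dataset, at most one such query per level is nonzero, which gives \eqref{eq:pair}.

For accuracy we borrow the idea of~\cite{LM26} that subsampling creates gaps. Here the noise does the subsampling: the candidates that pass a level by mistake form a sparse random subset, so the next level has a larger gap and makes far fewer mistakes. The initial gap comes from exponential shifts, as in~\cite{MPX13}.

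\begin{algorithm}[h]
\caption{\textsc{Cascade}$((\ell_t)_{t\in[k]};\rho)$}\label{alg:cascade}
\begin{algorithmic}[1]
\State $g\gets10/\sqrt\rho$ and $K\gets\lceil\log_2\ln(100k)\rceil$
\State For $j\in[K]$: $\rho_j\gets2^{-j/2}\rho/5$, \ $T_j\gets(4-2^j)g$, \ $\calS_j\gets\emptyset$
\For{$t=1,\dots,k$}
\State Draw $E_t$ from the exponential distribution with mean $100g$, and let $s_t:=E_t-\ell_t$
\For{$j=1,\dots,K$}
\State Query $q_{t,j}:=\max\big\{0,\min\{s_t-T_j,\ \min_{t'\in\calS_j}(T_j-s_{t'})\}\big\}$ with budget $\rho_j$
\State $\calS_j\gets\calS_j\cup\{t\}$ \Comment{A minimum over $\emptyset$ is $+\infty$}
\If{the answer is at most $2^{j-1}g$}
\State Reject $t$ and move to the next candidate
\EndIf
\EndFor
\State Accept $t$ and halt
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Each $q_{t,j}$ has sensitivity at most one. If $q_{t',j}(X)>0$, then $s_{t'}(X)>T_j$, so every later query at level $j$ vanishes on $X$. Hence at most two queries at level $j$ differ between $X$ and $X'$, and the sum in \eqref{eq:pair} is at most $2\sum_j\rho_j\le\rho$. The $i$-th answer has R\'enyi divergence $\lambda\rho_i(q_i(X)-q_i(X'))^2$ of order $\lambda$. So zCDP follows from the result of~\cite{FZ21} quoted in the proof of Lemma~\ref{lem:comp}.

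For accuracy, fix $X$ and write $s_t$ for $s_t(X)$. Draw all $E_t$ and all query noises $Z_{t,j}$ in advance. Let $\tau$ be the first $t$ with $s_t>0$, and let $\tau=k+1$ if there is none.

\paragraph{Good Events.}
We use the following events.
\begin{itemize}
\item $\calE_1$: $E_t\le100g\ln(100k)$ and $Z_{t,K}\le2^{K-1}g$ for all $t$.
\item $\calE_2$: if $\tau\le k$, then $s_\tau\ge4g$ and $Z_{\tau,j}>-2^{j-1}g$ for all $j$.
\item $\calE_3$: there are no $t<\tau$ and $j<K$ with both $Z_{t,j}>2^{j-1}g$ and $s_t>-2^{j+2}g$.
\end{itemize}

\paragraph{Accuracy on the Good Events.}
We claim that every $t<\tau$ that reaches level $j$ has $s_t\le T_j-2^jg$, and hence $q_{t,j}(X)=0$. For $j=1$, the claim says $s_t\le0$. If it holds at level $j$ and $t$ reaches level $j+1$, then $Z_{t,j}>2^{j-1}g$. So $\calE_3$ gives $s_t\le-2^{j+2}g\le T_{j+1}-2^{j+1}g$, which proves the claim.

By the claim and $\calE_1$, every $t<\tau$ is rejected. By the claim and $\calE_2$, if $\tau\le k$ then $q_{\tau,j}(X)\ge2^jg$ at every level, and $\tau$ is accepted. Rejected candidates have $\ell_t(X)\ge E_t\ge0$. The accepted one has $\ell_\tau(X)<E_\tau\le1000\ln(100k)/\sqrt\rho$.

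\paragraph{Probability of the Good Events.}
Each of the events $\pm Z_{t,j}\ge2^{j-1}g$ has probability at most $p_j:=\exp(-5\cdot2^{3j/2})$. Thus $\Pr[\neg\calE_1]\le0.01+kp_K\le0.02$. The exponential distribution satisfies
\begin{equation}\label{eq:memory}
\Pr[s_t>x+y]\ge e^{-y/(100g)}\Pr[s_t>x]\qquad\text{for all }x\in\R,\ y\ge0.
\end{equation}
Since $\tau$ is independent of the query noises, this gives $\Pr[\neg\calE_2]\le0.04+\sum_jp_j\le0.05$.

Also by \eqref{eq:memory}, the expected number of $t<\tau$ with $s_t>-y$ is at most
\[
\sum_{t\le k}\Pr[\tau\ge t]\Pr[s_t>-y]\le e^{y/(100g)}\sum_{t\le k}\Pr[\tau=t]\le e^{y/(100g)}.
\]
Hence $\Pr[\neg\calE_3]\le\sum_{j\ge1}e^{2^j/25}p_j\le0.01$. All three events hold with probability at least $0.9$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Querying each loss once with budget $\rho/k$ gives error $O(\sqrt{k\log k/\rho})$. We remove the logarithm by re-examining the few doubtful answers, in the spirit of~\cite{SU16}.

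\begin{proof}[Proof of (a)]
Let $\nu=C\sqrt{k/\rho}$ and $\rho_0=100/\nu^2$. Let $K$ be the least integer with $8^K\ge\ln(100k)$. For each candidate and for $j=0,\dots,K$, query its loss with budget $8^j\rho_0$, and reject as soon as the answer exceeds $(1/2-2^{-j})\nu$. Accept a candidate that survives all stages. Write $Z_j$ for the noise at stage $j$, and ignore the budget constraint for now.

The first candidate with loss at most $-\nu$ is rejected only if some $Z_j>\nu/2$. This has probability at most $\sum_je^{-25\cdot8^j}\le0.01$. A candidate with loss at least $\nu$ is accepted only if $Z_K<-\nu/2$, which has probability at most $0.01/k$.

Whatever the loss, a rejection at stage $j\ge1$ requires $Z_j-Z_{j-1}>2^{-j}\nu$. This has probability at most $e^{-100\cdot2^j/9}$. A candidate that ends at stage $j$ costs at most $2\cdot8^j\rho_0$, and at most one candidate is accepted. The expected total cost is therefore $O((k+8^K)\rho_0)=O(k/\nu^2)$, which is at most $\rho/100$ for large $C$.

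If a query would exceed the budget, we stop querying and reject all remaining candidates. By Markov's inequality, this happens with probability at most $0.01$. The total failure probability is at most $0.03$.
\end{proof}

\begin{proof}[Proof of (b)]
For $k\le d$, this follows from (a). Otherwise, let $\nu=C\sqrt{d\ln(1+k/d)/\rho}$ for a large constant $C$. First make the call $X+\calN(0,\rho^{-1}I)$, which costs $\rho/2$. It provides an estimate of each counting loss, with centered Gaussian error of variance at most $d/\rho$.

Reject at once every candidate whose estimate exceeds $-2\nu$, and say that the others \emph{pass}. Send the first $100d+1$ passing candidates to the algorithm of (a) with budget $\rho/2$, and reject any further ones. That algorithm is $\nu$-accurate with probability at least $0.97$.

A candidate with loss above $-\nu$ passes with probability at most $e^{-\rho\nu^2/(2d)}\le d/k$. So, with probability at least $0.99$, at most $100d$ such candidates pass. Likewise, the first candidate with loss at most $-3\nu$, if there is one, passes with probability at least $0.99$.

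Suppose that all three events hold. Then no candidate with loss at least $\nu$ is accepted. Moreover, the run accepts no later than the first passing candidate with loss at most $-\nu$, so no candidate with loss at most $-3\nu$ is rejected. The error is therefore $3\nu$.
\end{proof}

\end{document}
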